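# Stabilising elliptic Gaussian matrices beyond May's bound: the exact exponent of the in-row term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large system with random interactions of strength $\sigma$ and reciprocal correlation $\Gamma$ is unstable when $\sigma(1+\Gamma)>1$. Weak in-row correlations, produced by adding an independent constant to each row, do not change this. We ask what they can achieve when the constants may depend on the matrix. For real $N\times N$ elliptic Gaussian matrices with $|\Gamma|<1$, we find in closed form the limit of the lowest leading eigenvalue attainable with an in-row term of squared norm $\sigma^2N^\theta$. If $\sigma(1+\Gamma)>1>2\sigma\sqrt{\max(\Gamma,0)}$, the threshold for stabilisation is $\theta=\pi^{-1}\arccos[1/(\sigma(1+\Gamma))]$, so a vanishing relative change of the elements suffices. If $2\sigma\sqrt{\max(\Gamma,0)}>1$, no in-row term of polynomial size suffices. Every stabilisation of polynomial size beyond the classical bound has exponentially large transients.

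---

Since the work of May [1], the stability of a system with many components has been read off from the spectrum of a random matrix. When transpose pairs of elements are correlated, the eigenvalues fill an ellipse [2,3], and stability is lost once the ellipse reaches the imaginary axis. A bounded perturbation of low rank, independent of the matrix, can add outliers, but it leaves the ellipse in place [4,5].

Baron, Jewell, Ryder and Galla [6] considered all pairwise correlations that single out no position in the matrix. They generate in-row correlations, with coefficient $r/N$, by adding a small independent random number $\beta_i$ to each element of row $i$. They find that $r$ has no effect on the limiting spectrum.

In applications, however, the structured part of a matrix often depends on the random part. This is so in assembled ecosystems [7] and in neural networks trained through a feedback loop [8]. Calculations for such models give displaced or additional outliers around an unchanged bulk [7,9]. In particular, Schuessler *et al.* [9] find that the norm of a correlated rank-one term grows exponentially with the number of outliers that it places. Control theory shows that much more is possible in principle. Random matrices are controllable from a single input [10], and an unrestricted $\beta$ can then produce any spectrum [11], although this problem is badly conditioned [12]. These results do not say how large $\beta$ must be to remove a number of unstable eigenvalues proportional to $N$.

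This letter answers that question for Gaussian matrices. The required size is a small power of $N$, and the exponent is the harmonic measure of the unstable part of the ellipse.

Fix $\sigma>0$ and $-1<\Gamma<1$, and write $\Gamma_+=\max(\Gamma,0)$. Let $W$ be a real, centred Gaussian $N\times N$ matrix with
$$\mathbb E\,W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\Gamma\delta_{il}\delta_{jk})/N .$$
For $\beta\in\mathbb R^N$, set
$$a_{ij}=-\delta_{ij}+\sigma W_{ij}+\beta_i,\qquad r(\beta)=\frac N{\sigma^2}\sum_i\beta_i^2 .\tag{1}$$
For independent $\beta$, this $r$ is the in-row parameter of Ref. [6]. In general, $r/N$ is the mean square of the $\beta_i$ relative to the variance of an interaction. A uniform mean is included as the case of constant $\beta$. We let $\beta$ depend on $W$ in any way, and define
$$\lambda_N(\theta)=\min_{r(\beta)\le N^\theta}\ \max\{\operatorname{Re}\lambda:\lambda\in\operatorname{spec}a\}.$$

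**Theorem 1.** *For the Gaussian ensemble above and every fixed $\theta\ge0$, in probability as $N\to\infty$,*
$$\lambda_N(\theta)\longrightarrow-1+\sigma\max\Big\{(1+\Gamma)\cos\big(\pi\min(\theta,\tfrac12)\big),\ 2\sqrt{\Gamma_+}\Big\}.\tag{2}$$
*In particular, let $r_*$ be the infimum of $r(\beta)$ over all $\beta$ for which every eigenvalue of $a$ has negative real part. If $2\sqrt{\Gamma_+}<1/\sigma<1+\Gamma$, then in probability*
$$\frac{\log r_*}{\log N}\longrightarrow\frac1\pi\arccos\frac1{\sigma(1+\Gamma)} .\tag{3}$$
*If $1/\sigma<2\sqrt{\Gamma_+}$, then $\log r_*/\log N\to\infty$ in probability.*

The scaling used in Ref. [6] is therefore critical. At $\theta=0$, not even an optimal in-row term lowers the edge of the spectrum, whereas every $\theta>0$ allows it to be lowered. The exponent in Eq. (3) is always below $1/2$, so $r_*/N\to0$. For example, take $\Gamma=0$ and $\sigma=2$. About a fifth of the eigenvalues are unstable, yet $r=N^{1/3+o(1)}$ stabilises them all.

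For $\Gamma\le0$, any $\sigma$ can be stabilised in this way. For $\Gamma>0$ there is a barrier at $-1+2\sigma\sqrt\Gamma$. This is the focus of the ellipse, and also the branch point of the bare response function of Ref. [6].

The stability obtained is asymptotic stability, and it has a price.

**Theorem 2.** *For the same ensemble, suppose that $\sigma(1+\Gamma)>1$ and fix $\theta\ge0$. There is $c>0$ such that, with probability tending to one, every stable matrix (1) with $r(\beta)\le N^\theta$ satisfies $\sup_{t\ge0}\|e^{ta}\|\ge e^{cN}$.*

The following heuristic explains the exponent. Let $p$ and $q$ be the characteristic polynomials before and after the perturbation, and let $f=q/p$. Away from the ellipse, $|f|\lesssim\sqrt r$. Suppose that a cap of the ellipse has been cleared of eigenvalues. Then $\log|q|$ is harmonic there, and it varies smoothly along the arc that bounds the cap. In contrast, $\log|p|$ is a log-correlated field. Close to the edge, $|p|$ dips below its typical size by a factor $N^{-1/2}$. The bound $|f|\lesssim\sqrt r$ persists at these dips, so at typical points of the arc we must have $|f|\lesssim\sqrt{r/N}$. Since $f(\infty)=1$, the mean of $\log|f|$ with respect to harmonic measure is non-negative. If the arc has harmonic measure $\theta_0$, then
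$$(1-\theta_0)\log r+\theta_0\log(r/N)\gtrsim0,$$
which says that $r\gtrsim N^{\theta_0}$.

Complete proofs are in the Supplemental Material. The lower bound rests on a Gaussian approximation for $\log|p|$ down to distance $N^{-1/2+\varepsilon}$ from the edge. Related results in the bulk, for independent elements, are in Refs. [13,14]. For the upper bound we construct a function $f$ with the boundary behaviour just described. We then make the approximation exponentially accurate inside the cap by solving a weighted $\bar\partial$ equation.

In summary, a vanishing in-row term that depends on the disorder can overcome May's bound, and Eq. (2) says by how much. We have treated only Gaussian elements and only the leading exponent. Whether Eq. (2) is universal, and whether learning or evolutionary dynamics can find such terms, remain open.

---

# Supplemental Material

## I. Further properties of the elliptic ensemble

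### A. Notation and the potential of the ellipse

Put $u=N^{-1/2}(1,\dots,1)^T$ and $b=\sqrt N\beta/\sigma$. Then $a=-1+\sigma(W+bu^T)$ and $r=\|b\|^2$. Write
$$p(z)=\det(z-W),\qquad q(z)=\det(z-W-bu^T),\qquad G(z)=(z-W)^{-1}.$$
The eigenvalues $\lambda_j$ of $W$ are almost surely simple. The abbreviation "whp" means with probability tending to one, and $N$ is always large. Constants $C,c>0$ may change from line to line.

Throughout, $\varepsilon>0$ is small and fixed, and
$$\delta=N^{-1/2+\varepsilon},\qquad \ell=N^{-\varepsilon}.$$
In the expressions $C\varepsilon$ and $C\sqrt\varepsilon$, the constant does not depend on $\varepsilon$. For a set $Z$, its closed $d$-neighbourhood is $Z_d$.

Let $E$ be the closed ellipse with semi-axes $1+\Gamma$ and $1-\Gamma$. Let $\nu$ be the uniform probability measure on $E$, and let $U(z)=\int\log|z-\lambda|\,d\nu(\lambda)$. The map $z(w)=w+\Gamma/w$ sends $|w|>\sqrt{|\Gamma|}$ conformally onto the complement of the segment $I$ joining the foci $\pm2\sqrt\Gamma$. It sends $|w|=1$ onto $\partial E$. With $z=x+iy$, define
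$$V=\frac12\Big(\frac{x^2}{1+\Gamma}+\frac{y^2}{1-\Gamma}-1\Big),\qquad U_0=\log|w|+\frac\Gamma2\operatorname{Re}w^{-2}.$$
Classically, $U=V$ on $E$ and $U=U_0$ outside $E$. The function $U_0$ is the potential of the semicircle law on $I$ (a point mass if $\Gamma=0$), and $2\partial U_0=1/w$.

For $w=\sqrt s\,e^{it}$, substitution gives $2(V-U_0)=A_+(s)\cos^2t+A_-(s)\sin^2t$, where
$$A_\pm(1)=0,\qquad A_\pm'(s)=\frac{(s-1)(s\mp\Gamma)}{(1\pm\Gamma)s^2}.$$
This proves the first of the following relations, on bounded sets. The second follows by differentiation.
$$V-U_0\ge c\,\mathrm{dist}(z,\partial E)^2,\qquad \partial_x(V-U_0)=\frac{(|w|-|w|^{-1})\cos t}{1+\Gamma}.\tag{S1}$$

Let $Q(z)=(\Gamma/N)^{N/2}\mathrm{He}_N(z\sqrt{N/\Gamma})$ be the rescaled Hermite polynomial, with $Q=z^N$ if $\Gamma=0$. It is real and monic. By the Plancherel–Rotach asymptotics [15], $|Q|\asymp e^{NU_0}$ uniformly outside any neighbourhood of $I$, and $|Q|\le e^{N(U_0+o(1))}$ near $I$. Consequently, on bounded sets,
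$$|Q|\le Ce^{NU},\qquad |Q|\le Ce^{NV-cN\,\mathrm{dist}(z,\partial E)^2}.\tag{S2}$$

### B. The real Schur decomposition

We use two standard consequences of the Schur Jacobians [16,17]. They hold for all $|\Gamma|<1$, because the density of $W$ is proportional to $\exp[-N\operatorname{tr}(WW^T-\Gamma W^2)/(2-2\Gamma^2)]$, and $\operatorname{tr}W^2$ involves only the diagonal Schur blocks.

*The law given the spectrum.* Order the real eigenvalues and the conjugate pairs by any rule that depends only on the spectrum. Given the spectrum, $W$ has the law of $OTO^T$, where $O$ is Haar orthogonal, $T$ is block upper triangular, and all the random ingredients are independent:

- The elements above the diagonal blocks are $\mathcal N(0,(1-\Gamma^2)/N)$.
- A real eigenvalue gives a $1\times1$ block.
- A pair $x\pm iy$ gives a block $\begin{pmatrix}x&\alpha\\-\alpha'&x\end{pmatrix}$ with $\alpha\alpha'=y^2$. Here $D=|\alpha-\alpha'|$ has density proportional to $D(D^2+4y^2)^{-1/2}e^{-ND^2/(2-2\Gamma^2)}$.

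Thus $\sqrt ND$ has uniformly Gaussian tails. A $2\times2$ block is unitarily similar to a triangular matrix whose off-diagonal element is $D$. It is diagonalisable with condition number at most $1+D/|y|$. We write $\mathbb E_\lambda$ for expectation given the spectrum.

*Removal of one block.* Let $P_n$ be the characteristic polynomial of the $n\times n$ ensemble with unit off-diagonal variance. Let $P_n^\lambda$ be $P_n$ with the factor of the block of $\lambda$ removed. For measurable $\Psi\ge0$,
$$\mathbb E\sum_{\lambda\in\mathbb R}\Psi(\lambda,P_n^\lambda)=\frac{c_\Gamma}{2^{n/2}(n/2-1)!}\int_{\mathbb R}\mathbb E\big[\Psi(x,P_{n-1})|P_{n-1}(x)|\big]e^{-V(x)}dx,$$
$$\mathbb E\sum_{\operatorname{Im}\lambda>0}\Psi(\lambda,P_n^\lambda)=\frac1{(n-2)!}\int_{y>0}\mathbb E\big[\Psi(z,P_{n-2})|P_{n-2}(z)|^2\big]e^{-2V(z)}k(y)\,d^2z.$$
Here $k(y)\asymp\min(1,y)$ does not depend on $n$.

Take $n=N$, choose $\Psi$ to cancel the determinant, rescale, and use Stirling's formula. For $g\ge0$ this gives
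$$\mathbb E\sum_{\lambda_j\in\mathbb R}\frac{g(\lambda_j)}{|p'(\lambda_j)|}\le C\sqrt N\int_{\mathbb R}g\,e^{-NV},\qquad
\mathbb E\sum_{\operatorname{Im}\lambda_j>0}\frac{g(\lambda_j)}{|p'(\lambda_j)|^2}\le C\sqrt N\int_{y>0}g\,e^{-2NV}\frac{k(\sqrt Ny)}{y^2}.\tag{S3}$$
Taking instead $n=N+2$ and $\Psi=1$ gives
$$\mathbb E\int|p|^2e^{-2NV}k(\sqrt N|y|)\le C\sqrt N.\tag{S4}$$

### C. Polynomial bounds on the characteristic polynomial

**Lemma 1.** *Let $\Phi$ be Lipschitz and subharmonic on $\mathbb C$, with $\Phi=U$ for $|z|\ge3$. Let $n\ge1$ be an integer, and let $s$ be smooth and supported in $|z|\le20$, with $|s|\le\kappa e^{n\Phi}$. Then $\bar\partial\omega=s$ has a smooth solution with $|\omega|\le C_\Phi n\kappa e^{n\Phi}$ everywhere.*

*Proof.* Hörmander's theorem [18] gives a solution with
$$\int|\omega|^2e^{-2n\Phi}(1+|z|^2)^{-2}\le\int|s|^2e^{-2n\Phi}\le C\kappa^2.$$
On the disc $B$ of radius $1/n$ about $z$, we have $|\omega(z)|\le C(n\|\omega\|_{L^2(B)}+n^{-1}\sup_B|s|)$. This proves the bound for $|z|\le21$. For $|z|>20$, the function $\omega$ is holomorphic, and the integral bound forces $\omega=O(|z|^n)$. Now apply the maximum principle to $\log|\omega|-nU$. ∎

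**Lemma 2.** *For each $A>0$ there is $C_0$ such that, with probability at least $1-N^{-A}$, the following hold for all $z$ and $j$:*

(a) $|p(z)|\le N^{C_0}e^{NU(z)}$;

(b) $|p'(\lambda_j)|\ge N^{-C_0}e^{NV(\lambda_j)}$ *and* $\mathrm{dist}(\lambda_j,E)\le C_0\sqrt{\log N/N}$;

(c) $|p(z)|\ge N^{-C_0}e^{NU(z)}\min\{1,\mathrm{dist}(z,\operatorname{spec}W)\}$.

*Proof.* We may assume that $\|W\|\le3$, since this fails with exponentially small probability.

(a) By (S4) and Markov's inequality, $\int|p|^2e^{-2NV}\min(1,|y|)\le N^C$. Apply the sub-mean inequality to $|p|^{1/2}$ on discs of radius $1/N$, followed by Hölder's inequality against $|y|^{-1/3}$. This gives $|p|\le N^Ce^{NV}$ on $E$. Outside $E$, apply the maximum principle to $\log|p|-NU$.

(b) Use (S3) with $g=e^{NV}$ and with $g=y^{1/2}e^{2NV}$, both restricted to $|z|\le3$. This proves the first claim for real eigenvalues. For $y_j=\operatorname{Im}\lambda_j>0$ it gives $|p'(\lambda_j)|\ge N^{-C}y_j^{1/4}e^{NV(\lambda_j)}$.

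If $y_j\le1/N$, bound $p(z)/[(z-\lambda_j)(z-\bar\lambda_j)]$ by (a) on the circle $|z-\lambda_j|=3/N$. Since $U\le V$, we obtain $|p'(\lambda_j)|\le N^Cy_je^{NV(\lambda_j)}$. Hence $y_j\ge N^{-C}$, and the first claim follows. Cauchy's estimate also gives $|p'|\le N^Ce^{NU}$, so $N(V-U)(\lambda_j)\le C\log N$. The second claim now follows from (S1).

(c) Let $|z_0|\le4$. Let $\chi$ be a bump on the scale $1/N$ that equals 1 near $z_0$. Solve $\bar\partial\omega=\bar\partial\chi/(z-z_0)$ by Lemma 1, with $\Phi=U$ and $n=N-2$. Then $P=\chi-(z-z_0)\omega$ is a polynomial of degree less than $N$. It satisfies $P(z_0)=1$, and $|P|\le N^Ce^{N(U-U(z_0))}$ on $|z|\le4$. Lagrange interpolation gives
$$\frac1{p(z_0)}=\sum_j\frac{P(\lambda_j)}{p'(\lambda_j)(z_0-\lambda_j)},$$
and (b) yields the claim. The maximum principle covers $|z_0|>4$. ∎

Call this event $\Omega$. It depends only on the spectrum. We take $A=1$ except in the proof of Lemma 5. Define
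$$X=\log|p|-NU.$$
On $\Omega$, we have $|X|\le C\log N$ outside the $N^{-10}$-neighbourhood of the spectrum. By Green's formula, every $\varphi\in C^2$ supported in $|z|\le20$ therefore satisfies
$$\Big|\sum_j\varphi(\lambda_j)-N\int\varphi\,d\nu\Big|\le C\log N\,\|\Delta\varphi\|_1+N^{-10}\|\Delta\varphi\|_\infty.\tag{S5}$$
In particular,
$$\text{a disc of radius }\varrho\ge\delta\text{ contains at most }C_\Gamma N\varrho^2\text{ eigenvalues.}\tag{S6}$$
The constant $C_\Gamma$ depends on neither $A$ nor $\varepsilon$.

We also have, for each fixed $\eta>0$,
$$\sup_{z\notin E_\eta}|X(z)|/\log N\to0\quad\text{in probability.}\tag{S7}$$
Indeed, on $\Omega$ the functions $X/\log N$ are harmonic and uniformly bounded outside $E_{\eta/2}$. The coefficients of $X$ at infinity are the differences $\operatorname{tr}W^k-N\int\lambda^kd\nu$, up to the factor $-1/k$. By Wick's formula, each has a second moment bounded in $N$. A normal families argument gives (S7).

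## II. The resolvent and the eigenvectors given the spectrum

### A. A recursion for the resolvent

The next lemma adapts the Schur recursion used for eigenvector overlaps in Ref. [19].

Let $J$ be a set of eigenvalues closed under conjugation. Let $\Pi_J$ be the orthogonal projection onto the span of their right eigenvectors, and put $\Sigma_J(z)=N^{-1}\sum_{j\in J}|z-\lambda_j|^{-2}$.

**Lemma 3.** *Let $z=z(w)$ and $z'=z(w')$, with $1+\delta\le|w|,|w'|\le3$. The points and the set $J$ may depend on the spectrum. On $\Omega$, for each fixed integer $k\ge1$,*
$$\mathbb E_\lambda\|u^TG(z)\Pi_J\|^{2k}\le e^{Ck(1+\Sigma_J(z))},\qquad C=C(\Gamma),\tag{S8}$$
$$\frac1N\mathbb E_\lambda\operatorname{tr}G(z)G(z')^T=\frac1{ww'-1}+O\Big(\frac{N^{-\varepsilon}}{|w|-1}\Big).\tag{S9}$$

*Proof.* Order the diagonal blocks $A_j$ with those of $J$ first. Let $d_j$ be the distance from $z$ to the spectrum of $A_j$, so that $d_j\ge c\delta$. The vector $O^Tu$ is uniform on the sphere. Replacing it by $g\sim\mathcal N(0,N^{-1}\mathrm{Id})$ preserves second moments and increases higher ones.

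The blocks of the row vector $y(z)=g^T(z-T)^{-1}$ satisfy
$$y_j(z)=\Big(g_j+\sum_{i<j}y_i(z)T_{ij}\Big)(z-A_j)^{-1}.$$
Put $R_j(z,z')=1+(1-\Gamma^2)\sum_{i\le j}y_i(z)y_i(z')^T$. Given the earlier columns, the brackets at $z$ and $z'$ are centred Gaussian vectors with bilinear covariance $N^{-1}R_{j-1}(z,z')\,\mathrm{Id}$.

First take $z'=\bar z$. Since $\|(z-A_j)^{-1}\|\le d_j^{-1}+D_jd_j^{-2}$, the conditional $k$th moment of $R_j/R_{j-1}$ is at most
$$1+\frac{Ck}{Nd_j^2}+\frac{C_k}{(Nd_j^2)^2}\le1+\frac{2Ck}{Nd_j^2}.$$
Multiplying over the blocks of $J$ gives (S8).

For general $z'$, the recursion gives
$$1+\frac{1-\Gamma^2}N\mathbb E_\lambda\operatorname{tr}G(z)G(z')^T=\prod_j\Big(1+\frac{1-\Gamma^2}N\mathbb E_\lambda\operatorname{tr}(z-A_j)^{-1}(z'-A_j^T)^{-1}\Big).$$
Each trace equals $\sum_{\lambda\in\operatorname{spec}A_j}[(z-\lambda)(z'-\bar\lambda)]^{-1}+O(D_j^2d_j^{-2}d_j'^{-2})$. By (S6), $N^{-2}\sum_j(d_j^{-4}+d_j'^{-4})\le C/(N\delta^2)$.

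Apply (S5), after cutting off the two poles on the scale $c\delta$. The resulting test function has $\|\Delta\varphi\|_1\le C\delta^{-2}$. The logarithm of the product is therefore
$$\frac1\pi\int_E\frac{d^2\lambda}{(z-\lambda)(z'-\bar\lambda)}+O(N^{-\varepsilon}).$$

To evaluate the integral, define polynomials by $F_n(\zeta+\Gamma/\zeta)=\zeta^n+(\Gamma/\zeta)^n$. Then $(z-\lambda)^{-1}=\sum_{n\ge1}F_n'(\lambda)/(nw^n)$. Stokes' formula gives $\int_EF_n'\overline{F_m'}=\pi n(1-\Gamma^{2n})\delta_{nm}$. The integral term is thus $\log[(ww'-\Gamma^2)/(ww'-1)]$, which proves (S9). ∎

### B. Recovering the in-row term from residues

Let $v_j$ be unit right eigenvectors of $W$. By orthogonal invariance, we may regard $u$ as uniform on the sphere and independent of $W$. A union bound shows that whp
$$\min_j|u^Tv_j|\ge N^{-3}.\tag{S10}$$
Expanding $b$ in the basis $(v_j)$ gives
$$f:=\frac qp=1-u^TGb=1+\sum_j\frac{\rho_j}{z-\lambda_j},\qquad \rho_j=\frac{q(\lambda_j)}{p'(\lambda_j)},\qquad b=-\sum_j\frac{\rho_jv_j}{u^Tv_j}.\tag{S11}$$
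This is a bijection between real vectors $b$ and real monic polynomials $q$ of degree $N$.

**Lemma 4.** *Fix $\eta>0$. Let the numbers $\rho_j$ be functions of the spectrum that vanish when $|\operatorname{Im}\lambda_j|<\eta$. Then whp*
$$\Big\|\sum_j\frac{\rho_jv_j}{u^Tv_j}\Big\|^2\le N^{1+3\varepsilon}\sum_j|\rho_j|^2 .$$

*Proof.* We treat the upper half-plane. The lower one is identical.

Let $\kappa_{ij}$ be the cosine of the smallest angle between the real invariant planes of $\lambda_i$ and $\lambda_j$. For $i\ne j$, put these two blocks first in $T$. The second plane is the graph of the solution $Y$ of $YA_j-A_iY=T_{ij}$. Diagonalising the blocks gives
$$\kappa_{ij}\le\|Y\|\le(1+D_i/\eta)(1+D_j/\eta)\,\|T_{ij}\|_{\rm HS}/|\lambda_i-\lambda_j|.$$
On $\Omega$, the bound (S6) therefore gives
$$\sum_j\mathbb E_\lambda\kappa_{ij}^2\le\sum_j\min\Big\{1,\frac C{N|\lambda_i-\lambda_j|^2}\Big\}\le CN^{2\varepsilon}.$$

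Write $u=g/\|g\|$, with $g$ standard Gaussian and independent of $W$. Put $\xi_j=1/(g^Tv_j)$ if two conditions hold, and $\xi_j=0$ otherwise. The conditions are that $|g^Tv_j|\ge N^{-3}$, and that $D_j\le\eta$ when block $j$ is put first. Whp they hold for all the indices concerned.

Under the second condition, $g^Tv_j$ has a bounded density on $\mathbb C$, so $\mathbb E_g|\xi_j|^2\le C\log N$. Moreover, $\xi_j$ is an odd function of the projection of $g$ on the $j$th plane, so it is centred. Gebelein's inequality [20] says that centred functions of two such projections have correlation at most $\kappa_{ij}$. Since also $|v_i^*v_j|\le\kappa_{ij}$,
$$\mathbb E_\lambda\Big\|\sum_j\rho_j\xi_jv_j\Big\|^2\le C\log N\sum_{i,j}|\rho_i||\rho_j|\,\mathbb E_\lambda\kappa_{ij}^2\le CN^{2\varepsilon}\log N\sum_j|\rho_j|^2 .$$
Markov's inequality and the fact that $\|g\|^2\le2N$ whp finish the proof. ∎

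## III. The characteristic polynomial just outside the ellipse

### A. Exponential moments

Write $X(\varrho,t)$ for the value of $X$ at $z((1+\varrho)e^{it})$. Fix $t_*>0$. An *increment* is a difference $X(\varrho,t)-X(\varrho',t)$ with $\varrho,\varrho'\in[\delta,1]$ and $t\in[t_*,\pi-t_*]$.

For a linear combination $S$ of increments, let $m(S)$ and $v(S)$ be the mean and variance that it would have in the Gaussian field with mean $\frac12\log|1-w^{-2}|$ and covariance
$$\mathcal K(w,w')=\sum_{n\ge1}\frac{1+\Gamma^n}n\operatorname{Re}(w^{-n})\operatorname{Re}(w'^{-n}).$$
In our range of angles the mean is bounded, and $\mathcal K+\frac12\log|1-1/(w\bar w')|$ is smooth. In particular,
$$\mathcal K=-\tfrac12\log\max\{\varrho,\varrho',|t-t'|\}+O(1).\tag{S12}$$

**Lemma 5.** *Let $S$ be a real linear combination of a bounded number of increments, with bounded coefficients. For every sufficiently large fixed $B$, uniformly over such $S$,*
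$$\mathbb E\,e^{\min(S,B\log N)}=e^{m(S)+v(S)/2+o(1)}.$$

*Proof.* We use a loop equation, as in Ref. [21], and close it with Lemma 3. Write $S=\sum_as_a\log|p(z_a)|+\text{const}$, where each point appears together with its conjugate and with the same weight. Put $G_a=G(z_a)$. Then $\partial S/\partial W_{ij}=-\sum_as_a(G_a)_{ji}$.

Let $h(x)=e^{s\min(x,B\log N)}$ with $0\le s\le2$. Let $G=G(z(w))$ with $1+\delta\le|w|\le2$.

*Cut-off.* On $\Omega$, the sum $\Sigma_J$ over the whole spectrum is at most $C\log N$. By (S8) and Jensen's inequality, $\mathbb E_\lambda\|G\|_{\rm HS}^{2k}\le N^{C_1k}$, and likewise for $G_a$. Here $C_1$ depends on neither $A$ nor $k$.

Let $\Theta$ be a smooth function of $N^{-C_1-1}(\|G\|^2_{\rm HS}+\sum_a\|G_a\|^2_{\rm HS})$ that equals 1 on $[0,1]$ and vanishes beyond 2. Then $\mathbb P(\Theta\ne1)$ is smaller than every power of $N$. On the support of $\Theta$, the resolvents and $\nabla\Theta$ are bounded by a fixed power of $N$.

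*Loop equation.* Integrate by parts in $\mathbb E[\Theta h(S)\operatorname{tr}WG]$, and then replace $\Theta$ by $1_\Omega$. If $A$ is large in terms of $B$, the bounds above show that the total error is $O(N^{-1})$. With $\mathbb E'=\mathbb E[1_\Omega\,\cdot\,]$, we obtain
$$\mathbb E'\Big[h\Big(z\operatorname{tr}G-N-\frac\Gamma N(\operatorname{tr}G)^2\Big)\Big]=\frac1N\mathbb E'[h\operatorname{tr}GG^T]-\frac1N\sum_as_a\mathbb E'\big[h'(\operatorname{tr}GG_a^T+\Gamma\operatorname{tr}GG_a)\big]+O(N^{-1}).$$

By (S5), $\operatorname{tr}G=N/w+\Xi$ with $|\Xi|\le C\delta^{-1}\log N$. The bracket on the left is therefore $(w-\Gamma/w)\Xi+O(N^{-\varepsilon})$, and the real part of its first term is $|w|\,\partial X/\partial|w|$. Also by (S5), $N^{-1}\operatorname{tr}GG_a=(ww_a-\Gamma)^{-1}+O(N^{-\varepsilon})$.

Since $h(S)$ depends only on the spectrum, (S9) applies to the remaining traces. As $0\le h'\le2h$, we find
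$$\mathbb E'\Big[h\,|w|\frac{\partial X}{\partial|w|}\Big]=\operatorname{Re}\Big\{\frac{\mathbb E'h}{w^2-1}-\mathbb E'h'\sum_as_a\Big(\frac1{ww_a-1}+\frac\Gamma{ww_a-\Gamma}\Big)\Big\}+O\Big(\frac{N^{-\varepsilon}\,\mathbb E'h}{|w|-1}+\frac1N\Big).$$
The main terms are the radial derivatives of the Gaussian mean and covariance. Integrating along the radial segments that make up $S$ gives
$$\mathbb E'[Sh(S)]=(m+o(1))\,\mathbb E'h(S)+v\,\mathbb E'h'(S)+o(1).\tag{S13}$$

*Conclusion.* Let $M(s)=\mathbb E'h(S)$. By (S13), $M'\le(m+vs+o(1))M+o(1)$ on $[0,2]$. Since $v=O(\log N)$, we get $M(2)\le N^C$ with $C$ independent of $B$. Hence $\mathbb P(\Omega\cap\{S\ge B\log N\})\le N^{C-2B}$.

On $\Omega$ we have $|S|=O(\log N)$. For large $B$ and $s\le1$, the terms discarded in the differential inequality are therefore $o(1)$. It is thus an equality on $[0,1]$, and integration gives $M(1)=e^{m+v/2+o(1)}$. The complement of $\Omega$ contributes at most $N^{B-A}$. ∎

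### B. The depth of the minima

**Lemma 6.** *Uniformly in $s\in[2t_*,\pi-2t_*]$, the following hold whp. First, $X(\ell,s)\le\varepsilon\log N$. Second, there is $t\in[s,s+\ell]$ with*
$$X(\delta,t)\le-(\tfrac12-C\sqrt\varepsilon)\log N .$$

*Proof.* The first claim follows from Lemma 5, Markov's inequality and (S7). For the second we use the multiscale second moment method [22].

Let $\mathcal T$ be a grid of spacing $\delta$ in $[s,s+\ell]$. Fix an integer $K>3/\varepsilon$, and put
$$L=\log(\ell^2/\delta),\qquad\varrho_k=\ell^2e^{-kL/K},\qquad Y_k(t)=X(\varrho_{k-1},t)-X(\varrho_k,t),\qquad Y=\sum_{k=1}^KY_k.$$
By (S12), $v(Y_k)=L/(2K)+O(1)$. The Gaussian covariance of $Y_k(t)$ and $Y_l(t')$ is $O(1)$ if $k\ne l$, or if $|t-t'|\ge\varrho_{k-1}$.

Let $B_t$ be the event that $|Y_k(t)-L/K|\le L/K^2$ for all $k$. Define
$$Z=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\frac{e^{2Y(t)}1_{B_t}}{M_t},\qquad M_t=e^{2m(Y(t))+2v(Y(t))}\asymp e^L.$$
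On the events $B_t$, the truncation in Lemma 5 is inactive.

*First moment.* Apply Lemma 5 to $2Y\pm(2/K)Y_k$. The resulting Chernoff bound shows that $B_t^c$ contributes at most $CM_te^{-L/K^3}$ to the truncated exponential moment of $2Y$. Hence $\mathbb EZ\to1$.

*Second moment.* Suppose first that $|t-t'|\ge\ell^{3/2}$. The covariance of $Y(t)$ and $Y(t')$ is then $O(\ell^4/|t-t'|^2)=o(1)$, so the normalised pair moment is at most $1+o(1)$.

For any other pair, let $k$ be the least index with $\varrho_k\le|t-t'|$, taking $k=K$ if $t=t'$. Bound $Y_1(t'),\dots,Y_k(t')$ using $B_{t'}$, and apply Lemma 5 to $2Y(t)+2\sum_{l>k}Y_l(t')$. The normalised pair moment is at most
$$Ce^{-2L}\,e^{2k(L/K+L/K^2)}\,e^{L+(K-k)L/K}\le Ce^{(k+2)L/K}.$$
The proportion of such pairs is $O(\ell^{1/2})$ for $k=0$, and $O(\ell e^{-(k-1)L/K})$ for $k\ge1$. Their total contribution is $O(\ell^{1/2}e^{2L/K}+K\ell e^{3L/K})=o(1)$.

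Thus $\mathbb EZ^2\le1+o(1)$, and so $Z>0$ whp. Some $t\in\mathcal T$ then has $Y(t)\ge L-L/K\ge(\frac12-4\varepsilon)\log N$.

Finally, $X(\ell^2,t)-X(1,t)$ has Gaussian variance $\varepsilon\log N+O(1)$. By Lemma 5 and a union bound, whp it is at most $2\sqrt\varepsilon\log N$ on all of $\mathcal T$. Combining this with (S7) proves the lemma. ∎

## IV. Limits on what an in-row term can achieve

In this section $\theta\ge0$ is fixed and $\|b\|^2\le N^\theta$. None of the events that we use depends on $b$.

### A. The barrier at the focus and the proof of Theorem 2

For $1+\ell/2\le|w|\le3$, the bound (S6) gives $\Sigma_J\le C\varepsilon\log N$. Use (S8), the sub-mean inequality on discs of radius $c\ell$, and Markov's inequality. Whp they give $\|u^TG\|\le N^{C\varepsilon}$ on the whole curve $|w|=1+\ell$. By the maximum principle,
$$|f|\le N^{\theta/2+C\varepsilon}\qquad\text{for }|w|\ge1+\ell.\tag{S14}$$

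Define $\Lambda=\log|q|-NU_0$. Outside $E$ it equals $\log|f|+X$. It is subharmonic there and vanishes at infinity. On $\Omega$ it follows that, for $\varrho\ge\ell$,
$$\Lambda(\varrho,t)\le C\log N,\qquad\int_0^{2\pi}\Lambda(\varrho,t)\,dt\ge0.\tag{S15}$$
The $L^1$ norm of $\Lambda$ on compact subsets of $\mathbb C\setminus E$ is therefore $O(\log N)$.

Suppose that $q$ has no zero in a fixed half-plane $H=\{\operatorname{Re}z>x_0\}$. Then $\Lambda$ is harmonic on $H\setminus E$, so
$$|\Lambda|\le C\log N\quad\text{on compact subsets of }H\setminus E.\tag{S16}$$
The functions $N^{-1}\log|q|$ are harmonic on $H$. They are locally bounded above, by (S15) and the maximum principle. Consider any sequence of such pairs $(W,b)$ with $N\to\infty$. By Harnack's theorem and (S16), $N^{-1}\log|q|$ converges locally uniformly on $H$ to a harmonic continuation of $U_0$.

If $x_0<2\sqrt{\Gamma_+}$, no such continuation exists, because $H$ contains a focus, at which $2\partial U_0=1/w$ is singular. Hence
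$$\text{for }x_0<2\sqrt{\Gamma_+},\text{ whp every admissible }b\text{ leaves an eigenvalue in }H.\tag{S17}$$

*Proof of Theorem 2.* Take $x_0=1/\sigma$. Choose a closed disc in the interior of $E$ on which $\operatorname{Re}z>\max(x_0,2\sqrt{\Gamma_+})$. On this disc, $|q|\le e^{N(U_0+o(1))}$ uniformly over admissible stabilising $b$, by the convergence just proved.

The disc contains a point $z$ at distance at least $1/N$ from $\operatorname{spec}W$. By Lemma 2(c) and (S1), $|f(z)|\le e^{-cN}$. Now
$$1/f(z)=1+u^T(z-W-bu^T)^{-1}b .$$
The resolvent of $a$ at $\sigma z-1$ is therefore exponentially large. This resolvent is the Laplace transform of $e^{ta}$, and $\operatorname{Re}(\sigma z-1)$ is bounded below by a positive constant. The theorem follows. ∎

### B. The cost of clearing a cap

For the rest of the paper, fix $x_0\in(2\sqrt{\Gamma_+},1+\Gamma)$, and put
$$t_0=\arccos\frac{x_0}{1+\Gamma},\qquad\theta_0=t_0/\pi.$$

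**Proposition 7.** *If $0\le\theta<\theta_0$, then whp every $b$ with $\|b\|^2\le N^\theta$ leaves an eigenvalue of $W+bu^T$ in $H=\{\operatorname{Re}z>x_0\}$.*

*Proof.* Suppose that $q$ has no zero in $H$. Since $H\cap I=\emptyset$, the function $\Lambda$ is harmonic on all of $H$.

*Step 1: $\Lambda$ varies slowly across the edge.* On compact subsets of $H$ we have $\Lambda\le CN$. Harnack's inequality and (S16) then give $|\nabla\Lambda|\le CN$ on such sets.

Next consider points with $|w|=1+1/\log N$ and $|t|\le t_0-t_*/4$. A radial chain of $O(\log\log N)$ Harnack discs in $H\cap\{|w|>1+\ell\}$ joins each of them to $|w|=2$. Apply Harnack's inequality to $C\log N-\Lambda$ along the chain. This gives $|\Lambda|+|\nabla\Lambda|\le(\log N)^C$ at these points.

Now apply the two-constants theorem to the holomorphic function $\partial\Lambda$ in the region
$$1-c<|w|<1+1/\log N,\qquad|t|<t_0-t_*/4.$$
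For small $c$, this region lies in a fixed compact subset of $H$. From points with $|w|\ge1-1/\log N$ and $|t|\le t_0-t_*/2$, the three sides other than the outer one have harmonic measure $O(1/\log N)$. The bound $CN$ on those sides therefore costs only a constant factor. Thus
$$|\Lambda|+|\nabla\Lambda|\le(\log N)^C\qquad\text{for }\big||w|-1\big|\le1/\log N,\quad|t|\le t_0-t_*/2.\tag{S18}$$

*Step 2: $f$ is not large at a minimum of $X$.* Fix $s\in[2t_*,t_0-t_*]$. Let $z_*$ be a point supplied by Lemma 6, chosen as a function of the spectrum. Let $J^c$ consist of the eigenvalues that lie in $E$, at distance at least $\delta$ from $\partial E$, and within distance $\ell$ of $z_*$ or $\bar z_*$. Let $J$ consist of the others.

For $j\in J^c$, Lemma 2(b), (S1) and (S18) give
$$|\rho_j|\le N^{C_0}e^{\Lambda(\lambda_j)-cN\delta^2}\le e^{-N^\varepsilon}.$$
By (S10) and (S11), $\|(1-\Pi_J)b\|\le N^4e^{-N^\varepsilon}$.

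We next bound $\Sigma_J(z_*)$ using (S6). Eigenvalues farther than $\ell$ from $z_*$ contribute at most $C\varepsilon\log N$. The other members of $J$ lie within $\delta$ of $\partial E$. Cover this strip by discs of radius $2\delta$. They then contribute at most $C\sum_{n\ge1}\delta^2/(n\delta)^2\le C$.

By (S8), whp $\|u^TG(z_*)\Pi_J\|\le N^{C\varepsilon}$ and $\|u^TG(z_*)\|\le N^C$. Splitting $b=\Pi_Jb+(1-\Pi_J)b$ gives $|f(z_*)|\le N^{\theta/2+C\varepsilon}$. Together with (S18) and Lemma 6, this yields
$$\Lambda(\ell,s)\le\log|f(z_*)|+X(z_*)+1\le\Big(\frac{\theta-1}2+C\sqrt\varepsilon\Big)\log N.\tag{S19}$$

*Step 3: averaging over the angle.* For each $s\in[2t_*,\pi-2t_*]$, the bound (S14) and Lemma 6 give whp
$$\Lambda(\ell,s)\le(\theta/2+C\varepsilon)\log N.$$
The events behind this bound and (S19) have probability tending to one uniformly in $s$, and they do not depend on $b$. By Fubini's theorem, whp they hold outside a set of angles of measure $o(1)$.

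On all remaining angles use the upper bound in (S15), whose constant does not depend on $t_*$. Since $q$ is real, $\Lambda$ is even in $s$. The mean inequality in (S15) now gives
$$0\le\frac\theta2-\frac{t_0}{2\pi}+C\sqrt\varepsilon+Ct_*+o(1).$$
For small $\varepsilon$ and $t_*$, this contradicts $\theta<\theta_0$. ∎

## V. Construction of the stabilising term

### A. Moving a pole onto the eigenvalues

**Lemma 8.** *Given $d,K,\varepsilon>0$, the following holds on $\Omega$ for every sufficiently small fixed $\eta>0$. For each $\zeta\in E_\eta$ there are numbers $c_j(\zeta)$, which vanish unless $|\operatorname{Im}\lambda_j|\ge\eta$ and $|\lambda_j-\zeta|<d/2$, such that*
$$\sum_j|c_j(\zeta)|^2\le N^{-1+\varepsilon},\qquad\Big|\frac1{z-\zeta}-\sum_j\frac{c_j(\zeta)}{z-\lambda_j}\Big|\le N^{-K}\quad\text{for }|z-\zeta|\ge d.$$

*Proof.* From a fixed finite family, choose a disc $B$ of radius $\eta$ that lies in $E\cap\{|y|\ge\eta\}$ and within distance $C_1\eta$ of $\zeta$. Here $C_1=C_1(\Gamma)$.

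Let $P$ be a polynomial of degree at most $M$. Let $\langle|P|^2\rangle$ be its mean square on the concentric disc of half the radius. By the Bernstein–Walsh inequality, $|P|^2\le C_2^M\langle|P|^2\rangle$ within distance $2C_1\eta$ of $\zeta$, where $C_2=C_2(\Gamma)$. Take $M=\lfloor\varepsilon\log N/(2\log C_2)\rfloor$, which does not depend on $\eta$.

Apply (S5) to the product of $|P|^2$ and a bump on $B$. The main term is at least $cN\eta^2\langle|P|^2\rangle$, and the error is $O(N^{\varepsilon/2}\log N)\langle|P|^2\rangle$. Hence
$$|P(\zeta)|^2\le N^{-1+\varepsilon}\sum_{\lambda_j\in B}|P(\lambda_j)|^2.$$
By duality, there are weights $c_j$ of the required norm such that $\sum_jc_jP(\lambda_j)=P(\zeta)$ for all such $P$. We take the weights of least norm, which are measurable in $\zeta$ and in the spectrum.

Apply this identity to the Taylor polynomial of $\lambda\mapsto(z-\lambda)^{-1}$ at $\zeta$. The error is at most $2d^{-1}N^{\varepsilon/2}(C_1\eta/d)^{M+1}$. This is below $N^{-K}$ when $\eta$ is small. ∎

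### B. Clearing the cap

**Proposition 9.** *If $\theta>\theta_0$, then whp there is a real $b$ with $\|b\|^2\le N^\theta$ such that $W+bu^T$ has no eigenvalue in $\bar H=\{\operatorname{Re}z\ge x_0\}$.*

*Proof.* We work on $\Omega$. The constants are chosen in the order $\varepsilon$, $\psi$, $d$, $K$, $\eta$.

*Step 1: a subharmonic weight.* Let $\mathcal L$ be the union of the cap $E\cap\bar H$ and its reflection in the line $\operatorname{Re}z=x_0$. Since $x_0>0$, we have $\mathcal L\subset E$, and $\mathcal L$ meets $\partial E$ only in the arc $\mathcal A=\partial E\cap\bar H$.

Put $h=U-U_0$ on $\bar H$, and extend $h$ evenly across the line. Then $h\ge0$, and $h$ vanishes outside $\mathcal L$.

The Lipschitz function $\Phi=U-h$ is subharmonic. To the right of the line it equals $U_0$. To the left, $\Delta\Phi/2\pi$ is the restriction of $\nu$ to $E\setminus\mathcal L$. On the line, the jump of $\partial_x\Phi$ is non-negative by (S1).

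*Step 2: the target function.* Fix a real point $z_1$ in the interior of $E\setminus\mathcal L$. We claim that there is a rational function $\psi$ with real coefficients, with its only pole at $z_1$ and with $\psi(\infty)=0$, such that

1. $\operatorname{Re}\psi<\theta_0/2+\varepsilon$ on $\partial E$;
2. $\operatorname{Re}\psi<(\theta_0-1)/2+\varepsilon$ on $\mathcal A$;
3. $\operatorname{Re}\psi<-C_0-10$ at the two ends of $\mathcal A$ and at the point $1+\Gamma$.

Indeed, $(\theta_0-1_{\mathcal A})/2$ has mean zero in the angle $t$. So some even trigonometric polynomial of mean zero satisfies these strict inequalities. It is the real part of a polynomial in $1/w$ without constant term. Approximate that function on $|w|\ge1$ by Runge's theorem, subtract the value at infinity, and symmetrise under conjugation. This proves the claim.

Define
$$F=N^\psi,\qquad R=QF/p,\qquad Z=\bar H\cup\mathcal L\cup\{|z|\ge10\}.$$
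Choose $d$ so small that $Z_{4d}$ contains neither $z_1$ nor $-(1+\Gamma)$. Require also that inequality 2 holds on $\partial E\cap Z_{4d}$, and that inequality 3 holds on the closure of $(\partial E\cap Z_{4d})\setminus\bar H$.

Put $K=2C_0+20+\sup_{\bar H}|\psi|$. Choose $\eta<d$ small enough for Lemma 8, and so that each inequality persists within distance $\eta$ of the set on which it holds. Require finally that inequality 3 holds at the points of $Z_{3d}$ that lie within $\eta$ of both $\partial E$ and the real axis.

*Step 3: an approximation with small residues.* Take a smooth function $0\le\chi\le1$ that equals 1 on $Z_{2d}$ and outside $E_\eta$, and that vanishes on $E_{\eta/2}\setminus Z_{3d}$. Since $R(\infty)=1$, the Cauchy–Pompeiu formula gives
$$\chi R(z)=1+\sum_j\frac{\rho_j^{(1)}}{z-\lambda_j}+\int\frac{dm(\zeta)}{z-\zeta},\qquad\rho_j^{(1)}=\frac{\chi QF}{p'}(\lambda_j),\qquad dm=\frac1\pi R\,\bar\partial\chi\,d^2\zeta.$$

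The residues $\rho_j^{(1)}$ vanish outside $Z_{3d}$. Inside $Z_{3d}$ there are three cases.

- At distance at least $\eta$ from $\partial E$, they are exponentially small, by (S2) and Lemma 2(b).
- Within $\eta$ of both $\partial E$ and the real axis, they are $O(N^{-10})$, by inequality 3.
- At the remaining eigenvalues, $|\operatorname{Im}\lambda_j|\ge\eta$ and inequality 2 holds.

By (S2) and (S3),
$$\mathbb E\sum_{|\operatorname{Im}\lambda_j|\ge\eta,\ |\lambda_j|\le3}\Big|\frac{Q(\lambda_j)}{p'(\lambda_j)}\Big|^2\le C_\eta\sqrt N\int e^{-cN\,\mathrm{dist}(z,\partial E)^2}d^2z\le C_\eta .$$
So whp the squared moduli of the residues in the third case sum to at most $N^{\theta_0-1+3\varepsilon}$.

The support of $m$ also has three parts.

- Outside $E_{\eta/2}$, inequality 1 and (S7) give $|R|\le N^{\theta_0/2+\varepsilon+o(1)}$ whp.
- At depth at least $\eta$ inside $E$, the mass is exponentially small, by (S2) and Lemma 2(c).
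- The rest lies within $\eta$ of $(\partial E\cap Z_{4d})\setminus\bar H$. There, inequality 3 and Lemma 2(c) give mass $O(N^{-9})$.

Hence whp the total variation of $m$ is at most $N^{\theta_0/2+2\varepsilon}$.

Now put
$$\rho_j^{(2)}=\int c_j(\zeta)\,dm(\zeta),\qquad f_0=1+\sum_j\frac{\rho_j^{(1)}+\rho_j^{(2)}}{z-\lambda_j}.$$
By Lemma 8, $\sum_j|\rho_j^{(2)}|^2\le N^{\theta_0-1+5\varepsilon}$. Moreover, $R-f_0$ is holomorphic in the interior of $Z_d$, and
$$|R-f_0|\le N^{1-K}\quad\text{on }Z_d.\tag{S20}$$

*Step 4: exponential accuracy.* The bound (S20) does not yet exclude zeros, because $R$ is exponentially small in the cap. Take a smooth $\chi_1$ that equals 1 on $Z_{d/2}$ and is supported in the interior of $Z_d$. Define
$$q_0=pf_0+\chi_1\,p\,(R-f_0).$$
This function is smooth and equals $QF$ on $Z$. Since $pf_0$ is a polynomial, $\bar\partial q_0=p(R-f_0)\bar\partial\chi_1$. This derivative is supported outside $\mathcal L$, where $\Phi=U$. By Lemma 2(a), (S20) and Lemma 1, there is $\omega$ with
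$$\bar\partial\omega=\bar\partial q_0,\qquad|\omega|\le N^{C_0+3-K}e^{N\Phi}.$$
Thus $q_1=q_0-\omega$ is a polynomial of degree $N$, with leading coefficient $1+o(1)$.

On $\bar H$ we have $\Phi=U_0$ and $|QF|\ge cN^{-\sup_{\bar H}|\psi|}e^{NU_0}$. By the choice of $K$,
$$|q_1-QF|<\tfrac12|QF|\quad\text{on }\bar H.$$
Since $QF$ commutes with conjugation, this inequality survives when the coefficients of $q_1$ are replaced by their real parts. Divide the resulting polynomial by its leading coefficient. We obtain a real monic polynomial $q$ with no zero in $\bar H$.

*Step 5: the norm of $b$.* The function $\chi_1p(R-f_0)$ vanishes at every eigenvalue. Hence
$$\frac{q_1(\lambda_j)}{p'(\lambda_j)}=\rho_j^{(1)}+\rho_j^{(2)}-\frac{\omega(\lambda_j)}{p'(\lambda_j)}=\rho_j'+O(N^{-10}),$$
where we used $\Phi\le V$ and Lemma 2(b). Here $\rho'$ is the sum of $\rho^{(2)}$ and the residues of the third case in Step 3. It is a function of the spectrum, and it vanishes when $|\operatorname{Im}\lambda_j|<\eta$. Whp it satisfies $\sum_j|\rho_j'|^2\le N^{\theta_0-1+6\varepsilon}$.

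By (S11), the vector that corresponds to $q$ is
$$b=-(1+o(1))\operatorname{Re}\sum_j\frac{q_1(\lambda_j)}{p'(\lambda_j)}\frac{v_j}{u^Tv_j}.$$
Apply Lemma 4 to $\rho'$, and (S10) to the remainder. Whp this gives $\|b\|^2\le N^{\theta_0+10\varepsilon}$, which is at most $N^\theta$ for small $\varepsilon$. ∎

## VI. The formula for the leading eigenvalue

*Proof of Theorem 1.* Let $x(\theta)$ be the maximum that appears in Eq. (2).

For the upper bound with $\theta=0$, take $b=0$ and use Lemma 2(b). If $\theta>0$, every $x_0\in(x(\theta),1+\Gamma)$ has $\theta_0<\theta$. Proposition 9 then gives $\lambda_N(\theta)\le-1+\sigma x_0$ whp.

For the lower bound, use (S17) if $x(\theta)=2\sqrt{\Gamma_+}$. Otherwise every $x_0\in(2\sqrt{\Gamma_+},x(\theta))$ has $\theta_0>\theta$. Proposition 7 then gives $\lambda_N(\theta)\ge-1+\sigma x_0$ whp. This proves Eq. (2).

If $2\sqrt{\Gamma_+}<1/\sigma<1+\Gamma$, the limit in Eq. (2) is positive for $\theta$ below the value in Eq. (3) and negative above it. If $1/\sigma<2\sqrt{\Gamma_+}$, it is positive for every $\theta$. The two statements about $r_*$ follow. ∎
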